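# Strong duality for composed optimization problems with nonmonotone outer functions under a recession condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Wanka, Boţ and Vargyas proved strong Lagrange, Fenchel and Fenchel-Lagrange duality for problems built from convex inner functions and convex, componentwise increasing outer functions. We obtain the same conclusion when the outer functions are convex but not monotone in some or all variables. The corresponding inner functions need only be convex with respect to pointed polyhedral cones, so the primal problem may be nonconvex. Besides a Slater-type condition, we assume a dimension condition on the recession cones of the inner functions. For continuous inner functions on a closed convex set with bounded joint level sets, this condition is also necessary if duality with multipliers in the dual cone is to hold for all such outer functions satisfying the Slater-type condition. As an application we characterize convexity of the range of a quadratic map whose quadratic parts have a positive definite combination and generate a polyhedral cone.

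**Key words** Conjugate duality, Composed functions, Hidden convexity, Recession cones, Quadratic maps

**AMS subject classification** 49N15, 52A41, 90C26, 90C46

## 1 Introduction

Many composed optimization problems have convex ingredients and are nevertheless nonconvex. One example is the fitting of a convex model $F$ to data $\bar y$ by minimizing $\|F(x)-\bar y\|$. Another is an equality constraint $G_j(x)=\beta$, or a two-sided bound, on a convex function $G_j$. In both cases the outer function is convex but not increasing.

For the problem of minimizing $f(F(x))$ subject to $x\in X$ and $g(G(x))\le 0$, Wanka, Boţ and Vargyas [13] constructed a Lagrange, a Fenchel and a Fenchel-Lagrange dual. Their main result [13, Theorem 5] gives strong duality for all three. It assumes convex data, componentwise increasing $f$ and $g_i$, and a generalized Slater condition.

These hypotheses have since been relaxed. Boţ, Grad and Wanka treated arbitrary ordering cones [2] and characterized stable strong duality [3]. Burke, Hoheisel and Nguyen [5], following Pennanen [7], require monotonicity only between a value of the inner function and the points above it. Vielma [11] replaces cone-convexity by convexity of a perturbation function. Each of these sets of assumptions makes the composed functions convex.

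For nonconvex compositions, the closest results known to us rely on special inner functions. Polyak [8] showed that two quadratic functions on $\mathbb R^n$, $n\ge2$, have a convex joint range if some combination of their Hessians is positive definite. Flores-Bazán and Opazo [6] characterized convexity of the range for arbitrary pairs of quadratic functions. Wang and Kılınç-Karzan [12] gave sufficient conditions for the tightness of semidefinite relaxations of quadratic programs, in terms of subspaces attached to the faces of a polyhedral set of multipliers. In geometric programming, an equality is often relaxed to an inequality and then restored by moving a variable in which the other functions are monotone [4].

We ask when the monotonicity in [13, Theorem 5] can be dropped, for inner functions that need not be quadratic or differentiable. The answer is easiest to state when all components of $H=(F,G)$ are convex on $\mathbb R^n$ and have no common nonzero direction of recession. Let $C_I$ be the cone of directions along which all components with index outside $I$ are nonincreasing. Then, under a Slater-type condition, no monotonicity is needed in the variables with index in $J$, provided that
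$$\dim C_I\ge |I|\qquad\text{for all } I\subseteq J.$$
If one of these inequalities fails, duality with nonnegative multipliers fails for some polyhedral outer functions.

The general result is Theorem 4. It assumes neither closedness nor boundedness, and for $J=\emptyset$ it is [13, Theorem 5]. Theorem 5 is its converse for closed $X$, continuous $H$ and bounded level sets. The proof restores all relaxed equalities at once by a fixed point argument. The device of building a map face by face from connectivity assumptions comes from the topological proofs of Hall-type theorems that go back to Aharoni and Haxell [1].

Section 2 introduces the cones we work with. Section 3 recalls the three duals and states our two conditions. In section 4 we determine the range of the inner function, deduce strong duality and prove the converse. Section 5 treats convex components and quadratic maps.

## 2 Preliminaries

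We write $\operatorname{ri}$, $\operatorname{cl}$ and $0^+$ for the relative interior, the closure and the recession cone of a convex set. Cones contain the origin, faces are nonempty, and $K^*=\{\xi:\xi^Tv\ge0\ \forall v\in K\}$. For $h:X\to\mathbb R$ we put $h_X^*(p)=\sup_{x\in X}\{p^Tx-h(x)\}$.

Let $X\subseteq\mathbb R^n$ be nonempty and convex, and let $F:X\to\mathbb R^m$ and $G:X\to\mathbb R^l$. Put $d=m+l$ and $H=(F,G):X\to\mathbb R^d$. We fix a set $J\subseteq\{1,\dots,d\}$ of *free* indices and regard $\mathbb R^J$ as a coordinate subspace of $\mathbb R^d$. The map $H_J=(F_J,G_J)$ arises from $H$ by setting the non-free components to zero.

We also fix pointed polyhedral cones $Q_F\subseteq\mathbb R^m$ and $Q_G\subseteq\mathbb R^l$ such that $Q=Q_F\times Q_G\subseteq\mathbb R^J$, and define
$$M=\{v\in\mathbb R^d_+: v_j=0\ \forall j\in J\},\qquad K=Q+M.$$
Thus $K$ is a pointed polyhedral cone of the form $K_F\times K_G$.

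**Definition 1** *The map $H$ is $K$-convex if $\lambda H(x)+(1-\lambda)H(x')-H(\lambda x+(1-\lambda)x')\in K$ for all $x,x'\in X$ and $\lambda\in[0,1]$.*

We assume throughout that $H$ is $K$-convex. Then $H(X)+K$ is a convex set. For $Q=\mathbb R^J_+$ the assumption says that all components of $F$ and $G$ are convex.

**Definition 2** *The outer functions $f:\mathbb R^m\to\mathbb R$ and $g=(g_1,\dots,g_k)^T:\mathbb R^l\to\mathbb R^k$ are admissible if $f,g_1,\dots,g_k$ are convex and are nondecreasing in each non-free variable.*

We write $K=\{v:a_i^Tv\ge0,\ i\in S\}$, where the unit vectors $a_i$ are

- the coordinate vectors $e_j$, $j\notin J$;
- the vectors of an orthonormal basis of $\mathbb R^J\cap Q^\perp$, and their negatives;
- the inner normals of the facets of $Q$, taken in $\operatorname{span}Q$.

The functions $h_i=a_i^TH$ are convex. Since the $a_i$ span $\mathbb R^d$, the map $H$ is locally Lipschitz on $\operatorname{ri}X$.

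For a face $\Phi$ of $Q$ let $S(\Phi)=\{i\in S:a_i\perp\Phi\}$. This set contains the indices of all vectors of the first two kinds, and it grows strictly when $\Phi$ is replaced by a proper face. For $i\notin S(\Phi)$ we have $a_i\in\mathbb R^J$ and $a_i^Tv>0$ on $\operatorname{ri}\Phi$. Moreover,
$$\operatorname{span}\Phi=\{v:a_i^Tv=0,\ i\in S(\Phi)\},\qquad \Phi-K=\{v:a_i^Tv\le0,\ i\in S(\Phi)\}.\tag{1}$$

**Definition 3** *The recession cone of $H$ associated with a face $\Phi$ of $Q$ is*
$$C(\Phi)=\{u\in0^+(\operatorname{cl}X):\ h_i(x+\tau u)\le h_i(x)\ \ \forall x\in\operatorname{ri}X,\ \tau\ge0,\ i\in S(\Phi)\}.$$
*We abbreviate $C_0=C(\{0\})$.*

Here $x+\tau u\in\operatorname{ri}X$ by [10, Corollary 8.3.1]. By (1), the inequalities say that $H(x+\tau u)-H(x)\in\Phi-K$. Each $C(\Phi)$ is a convex cone, and $C(\Psi)\subseteq C(\Phi)$ when $\Psi\subseteq\Phi$.

**Proposition 1** *Let $\Phi$ be a face of $Q$ and let $x\in\operatorname{ri}X$.*

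*(i) If the ray $x+\mathbb R_+u$ lies in $X$ and all $h_i$, $i\in S(\Phi)$, are bounded above on it, then $u\in C(\Phi)$.*

*(ii) If $\Phi=Q$ or $C(\Phi)$ is a linear subspace, then $H_J(x+u)-H_J(x)\in\operatorname{span}\Phi$ for all $u\in C(\Phi)$.*

*Proof* (i) We have $u\in0^+(\operatorname{cl}X)$ by [10, Theorem 8.3]. A closed proper convex function that is bounded above on one ray is nonincreasing along all rays with that direction [10, Theorem 8.6]. We apply this to the closure of $h_i$, which agrees with $h_i$ on $\operatorname{ri}X$.

(ii) For $\Phi=Q$, use the vectors $a_i$ of the second kind, which occur with both signs. If $C(\Phi)$ is a subspace, each $h_i$ with $i\in S(\Phi)$ is nonincreasing along both $u$ and $-u$. Hence $h_i(x+u)=h_i(x)$, and (1) applies. □

We shall use two classical results.

**Theorem 1** *(cf. Theorem 28.2 in [10]) Let $\varphi_0,\dots,\varphi_k$ be real-valued convex functions on a convex subset $E$ of a Euclidean space. Suppose that some point of $\operatorname{ri}E$ satisfies $\varphi_i\le0$ for $i=1,\dots,k$, with strict inequality whenever $\varphi_i$ is not the restriction of an affine function. If $\alpha=\inf\{\varphi_0(x):x\in E,\ \varphi_i(x)\le0,\ i=1,\dots,k\}$ is finite, then there is $t\in\mathbb R^k_+$ such that $\varphi_0+\sum_it_i\varphi_i\ge\alpha$ on $E$.*

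**Theorem 2** *(cf. Theorem 31.1 in [10]) Let $\varphi,\psi$ be proper convex functions on a Euclidean space with $\operatorname{ri}(\operatorname{dom}\varphi)\cap\operatorname{ri}(\operatorname{dom}\psi)\ne\emptyset$. Then $\inf(\varphi+\psi)=\max_p\{-\varphi^*(p)-\psi^*(-p)\}$.*

## 3 The primal problem, its duals and the regularity conditions

### 3.1 The three dual problems

The primal problem is
$$(P)\qquad\inf_{x\in\mathcal A}f(F(x)),\qquad\mathcal A=\{x\in X:g_i(G(x))\le0,\ i=1,\dots,k\}.$$
We do not assume in advance that $\mathcal A\neq\emptyset$, and we put $\inf\emptyset=+\infty$. With
$$\Theta(p,q,q',t)=-f^*(q)-(t^Tg)^*(q')-(q^TF)_X^*(p)-(q'^TG)^*_X(-p),$$
the duals introduced in [13] are
$$\begin{aligned}
(D_L)\qquad&\sup_{t\in\mathbb R^k_+}\ \inf_{x\in X}\{f(F(x))+t^Tg(G(x))\},\\
(D_F)\qquad&\sup_{p\in\mathbb R^n,\ q\in\mathbb R^m}\Big\{-f^*(q)-(q^TF)^*_X(p)+\inf_{x\in\mathcal A}p^Tx\Big\},\\
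(D_{FL})\qquad&\sup_{p\in\mathbb R^n,\ q\in\mathbb R^m,\ q'\in\mathbb R^l,\ t\in\mathbb R^k_+}\Theta(p,q,q',t).
\end{aligned}$$
We use $(D_F)$ only when $\mathcal A\ne\emptyset$. Optimal values are denoted by $v(\cdot)$. The first part of the next statement is contained in [13, sections 3 and 4.1].

**Proposition 2** *Let $p\in\mathbb R^n$, $(q,q')\in\mathbb R^d$ and $t\in\mathbb R^k_+$.*

*(i) If $\mathcal A\neq\emptyset$, the objective values of $(D_L)$ at $t$ and of $(D_F)$ at $(p,q)$ both lie between $\Theta(p,q,q',t)$ and $v(P)$.*

*(ii) If $(q,q')\in K^*$, then $\Theta(p,q,q',t)\le f(y)+t^Tg(z)$ for all $(y,z)\in H(X)+K$.*

*Proof* For $x\in X$ and arbitrary $y,z$, the definition of the conjugate gives
$$\begin{aligned}
-f^*(q)-(q^TF)_X^*(p)&\le f(y)-q^T(y-F(x))-p^Tx,\\
-(t^Tg)^*(q')-(q'^TG)_X^*(-p)&\le t^Tg(z)-q'^T(z-G(x))+p^Tx.
\end{aligned}$$
Adding the two inequalities proves (ii).

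For (i) take $(y,z)=H(x)$ and note that $t^Tg(G(x))\le0$ on $\mathcal A$. The sum of the inequalities gives the assertion on $(D_L)$. The second left-hand side is at most $\inf_{\mathcal A}p^Tx$, which gives the lower bound for $(D_F)$. The first inequality, taken for $x\in\mathcal A$, gives the upper bound. □

### 3.2 The two conditions

Let $L$ be the set of those $i$ for which there is an affine function $\alpha_i$ on $\mathbb R^n\times\mathbb R^l$ with
$$g_i(G(x)+v)=\alpha_i(x,G_J(x)+v)\qquad\forall x\in X,\ v\in Q_G.$$
Put $N=\{1,\dots,k\}\setminus L$. Our constraint qualification is
$$(CQ_J)\qquad\exists\,x'\in\operatorname{ri}X,\ v'\in\operatorname{ri}Q_G:\quad\begin{cases}g_i(G(x')+v')\le0,&i\in L,\\ g_i(G(x')+v')<0,&i\in N.\end{cases}$$

If $G$ has no free component, this is the condition $(CQ)$ of [13]. By continuity of $g$, it holds whenever some $x'\in\operatorname{ri}X$ satisfies all constraints strictly. It also permits nonlinear equality constraints, since an affine $g_i$ depending only on free variables has its index in $L$.

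Monotonicity will be replaced by the following recession condition, which does not involve the outer functions.

> $(RC)$ There is a convex cone $W\subseteq\mathbb R^n$ with $W\cap C_0=\{0\}$ such that, for every face $\Phi$ of $Q$, the cone $W\cap C(\Phi)$ is not a linear subspace of dimension less than $\dim\Phi$.

The requirement on $\Phi$ is met, in particular, if $\dim(W\cap C(\Phi))\ge\dim\Phi$. For $Q=\{0\}$ the condition always holds, with $W=\{0\}$.

## 4 The relations between the primal and dual optimal values

### 4.1 The range of the inner function

Suppose that $Q\ne\{0\}$. Choose $\eta\in\mathbb R^d$ with $\eta^Tv>0$ on $Q\setminus\{0\}$, and for each nonzero face $\Phi$ put $\Delta_\Phi=\{v\in\Phi:\eta^Tv=1\}$. This is a polytope of dimension $\dim\Phi-1$. Its relative boundary is the union of the $\Delta_\Psi$ over the nonzero proper faces $\Psi$ of $\Phi$.

We first select directions of recession continuously.

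**Proposition 3** *Let $\mathcal F$ be a family of nonzero faces of $Q$ that contains all nonzero faces of its members. Let $W$ be a convex cone such that no $W\cap C(\Phi)$, $\Phi\in\mathcal F$, is a subspace of dimension less than $\dim\Phi$. Then there is a continuous map $\sigma:\bigcup_{\Phi\in\mathcal F}\Delta_\Phi\to\mathbb R^n$ with*
$$\sigma(\Delta_\Phi)\subseteq(W\cap C(\Phi))\setminus\{0\}\qquad\forall\Phi\in\mathcal F.$$

*Proof* We define $\sigma$ on $\Delta_\Phi$ by induction on $r=\dim\Phi$. Write $Y=W\cap C(\Phi)$. If $r=1$, then $\Delta_\Phi$ is a point and $Y\ne\{0\}$, so we take any nonzero element of $Y$.

Let $r\ge2$. The map is already defined on the relative boundary of $\Delta_\Phi$, which is a topological $(r-2)$-sphere, and its values there lie in $Y\setminus\{0\}$. It extends to $\Delta_\Phi$ as soon as it is null-homotopic in $Y\setminus\{0\}$.

If $Y$ is not a subspace, choose $c\in Y$ with $-c\notin Y$. No segment from $c$ to a point of $Y\setminus\{0\}$ contains the origin, so $Y\setminus\{0\}$ is contractible. If $Y$ is a subspace, then $Y\setminus\{0\}$ is homotopy equivalent to a sphere of dimension at least $r-1$. Every map from an $(r-2)$-sphere into such a sphere is null-homotopic.

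The extensions to different faces agree on their intersections, so together they form a continuous map. □

The next proposition is the main step. It shows that a prescribed increase of the free components can be realized exactly, without increasing the other components.

**Proposition 4** *Let $\Phi$ be a nonzero face of $Q$ such that $\Phi=Q$ or $C(\Phi)$ is a subspace. Let $\sigma:\Delta_\Phi\to\mathbb R^n\setminus C_0$ be continuous, with $\sigma(\Delta_\Psi)\subseteq C(\Psi)$ for every nonzero face $\Psi\subseteq\Phi$. Then for all $x\in\operatorname{ri}X$ and $v\in\Phi$ there are $b\in\Delta_\Phi$ and $\tau\ge0$ such that $\tilde x=x+\tau\sigma(b)\in\operatorname{ri}X$ satisfies*
$$H_J(\tilde x)=H_J(x)+v,\qquad H_j(\tilde x)\le H_j(x)\quad\forall j\notin J.\tag{2}$$

*Proof* Since $\sigma(b)\in C(\Phi)$, the inclusion $\tilde x\in\operatorname{ri}X$ and the inequalities in (2) hold for all $b$ and $\tau$. It remains to achieve the equality.

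Put $T=S\setminus S(\Phi)$, which is nonempty, and assume first that $v\in\operatorname{ri}\Phi$. By Proposition 1(ii), the residual
$$s(b,\tau)=v+H_J(x)-H_J(x+\tau\sigma(b))$$
lies in $\operatorname{span}\Phi$. The function
$$\mu(b,\tau)=\min_{i\in T}a_i^Ts(b,\tau)=\min_{i\in T}\{a_i^Tv+h_i(x)-h_i(x+\tau\sigma(b))\}$$
is continuous on $\Delta_\Phi\times\mathbb R_+$, concave in $\tau$ and positive at $\tau=0$.

For each $b$ it takes a negative value. Otherwise all $h_i$, $i\in S$, would be bounded above on $x+\mathbb R_+\sigma(b)$, and Proposition 1(i) would give $\sigma(b)\in C_0$. By concavity, $\mu(b,\cdot)$ has a unique zero $\tau(b)$, and it is positive before this zero and negative after it. This strict change of sign and the continuity of $\mu$ imply that $\tau(\cdot)$ is continuous. Hence $s(b):=s(b,\tau(b))$ defines a continuous map from $\Delta_\Phi$ into $K\cap\operatorname{span}\Phi=\Phi$.

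Suppose that $s(b)\ne0$ for all $b$. By Brouwer's theorem, the self-map $b\mapsto s(b)/\eta^Ts(b)$ of $\Delta_\Phi$ has a fixed point $b$. Since $\mu(b,\tau(b))=0$, there is $i\in T$ with $a_i^Ts(b)=0$, and then also $a_i^Tb=0$. Thus $b$ belongs to the face $\Psi=\Phi\cap a_i^\perp$, and $i\in S(\Psi)$. Because $\sigma(b)\in C(\Psi)$, we obtain
$$0=a_i^Ts(b)=a_i^Tv+h_i(x)-h_i(x+\tau(b)\sigma(b))\ge a_i^Tv>0.$$
This contradiction shows that $s(b)=0$ for some $b$, which is the equality in (2).

Now let $v\in\Phi$ be arbitrary. Take $v_\nu\in\operatorname{ri}\Phi$ with $v_\nu\to v$, and corresponding solutions $(b_\nu,\tau_\nu)$. We may assume that $b_\nu\to b$ and $\tau_\nu\to\bar\tau\in[0,+\infty]$. Convexity gives
$$h_i(x+\tau\sigma(b_\nu))\le h_i(x)+a_i^Tv_\nu\qquad\forall i\in T,\ \tau\in[0,\tau_\nu].$$
If $\bar\tau=+\infty$, passing to the limit for fixed $\tau$ shows that these $h_i$ are bounded above on $x+\mathbb R_+\sigma(b)$. This again yields $\sigma(b)\in C_0$, which is excluded. So $\bar\tau$ is finite, and $(b,\bar\tau)$ satisfies (2) by continuity. □

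**Theorem 3** *If $H$ is $K$-convex and $(RC)$ holds, then*
$$H(\operatorname{ri}X)+K=H(\operatorname{ri}X)+M.\tag{3}$$

*Proof* This is trivial for $Q=\{0\}$. Otherwise apply Proposition 3 to the family of all nonzero faces. The resulting map takes values in $W\setminus\{0\}$, hence outside $C_0$. Proposition 4 with $\Phi=Q$ gives $H(\operatorname{ri}X)+Q\subseteq H(\operatorname{ri}X)+M$, and (3) follows. □

### 4.2 Strong duality for the three duals

**Theorem 4** *Let $X\subseteq\mathbb R^n$ be nonempty and convex, let $H=(F,G)$ be $K$-convex, and let $f,g$ be admissible. If $(CQ_J)$ and $(RC)$ hold, then $\mathcal A\ne\emptyset$ and*
$$v(P)=v(D_L)=v(D_F)=v(D_{FL}).$$
*If in addition $v(P)>-\infty$, then $(D_{FL})$ has an optimal solution $(\bar p,\bar q,\bar q',\bar t)$ with $(\bar q,\bar q')\in K^*$. For this solution, $\bar t$ solves $(D_L)$ and $(\bar p,\bar q)$ solves $(D_F)$.*

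*Proof* We first show that $(P)$ has the same value as a convex problem. The set
$$E=\{(x,w)\in X\times\mathbb R^J:\ w-H_J(x)\in Q\}$$
is convex. By [10, Theorem 6.8], its relative interior consists of the pairs with $x\in\operatorname{ri}X$ and $w-H_J(x)\in\operatorname{ri}Q$. For $(x,w)\in E$ write $H(x)-H_J(x)+w=(y,z)$, and put
$$\hat f(x,w)=f(y),\qquad\hat g_i(x,w)=g_i(z).$$
The free coordinates of $(y,z)$ are linear in $(x,w)$ and the others are convex. By admissibility, $\hat f$ and the $\hat g_i$ are therefore convex on $E$. For $i\in L$, the function $\hat g_i$ is the restriction of an affine function.

Let $\alpha$ be the infimum of $\hat f$ on $E$ subject to $\hat g_i\le0$, $i=1,\dots,k$. The choice $w=H_J(x)$ shows that $\alpha\le v(P)$. Take $x',v'$ from $(CQ_J)$ and any $v''\in\operatorname{ri}Q_F$, and put $w'=H_J(x')+(v'',v')$. Then $(x',w')\in\operatorname{ri}E$ is feasible for the convex problem, with strict inequalities for $i\in N$. In particular $\alpha<+\infty$.

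Let $(x,w)$ be any feasible point of the convex problem and let $0<\theta<1$. The point $(x_\theta,w_\theta)=(1-\theta)(x,w)+\theta(x',w')$ is feasible, and $x_\theta\in\operatorname{ri}X$. By (3) there is $\tilde x\in X$ with
$$H(x_\theta)-H_J(x_\theta)+w_\theta\in H(\tilde x)+M.$$
Monotonicity in the non-free variables gives $\tilde x\in\mathcal A$ and
$$f(F(\tilde x))\le\hat f(x_\theta,w_\theta)\le(1-\theta)\hat f(x,w)+\theta\hat f(x',w').$$
Letting $\theta\downarrow0$, we conclude that $\mathcal A\ne\emptyset$ and $v(P)=\alpha$.

If $\alpha=-\infty$, Proposition 2(i) finishes the proof. Let $\alpha$ be finite. Theorem 1 provides $\bar t\in\mathbb R^k_+$ such that the finite convex function
$$\varphi(y,z)=f(y)+\bar t^Tg(z)$$
is at least $\alpha$ on $H(X)+Q$. By admissibility, the same bound holds on the convex set $U=H(X)+K$. Theorem 2, applied to $\varphi$ and the indicator function of $U$, yields $\xi=(\bar q,\bar q')$ with
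$$-f^*(\bar q)-(\bar t^Tg)^*(\bar q')+\inf_{\omega\in U}\xi^T\omega\ge\alpha.\tag{4}$$

The infimum in (4) is finite. Hence $\xi\in K^*=K_F^*\times K_G^*$, and the infimum equals $\inf_X(\bar q^TF+\bar q'^TG)$. The functions $\bar q^TF$ and $\bar q'^TG$ are thus convex, and they have the same domain $X$. A second application of Theorem 2 gives $\bar p\in\mathbb R^n$ with
$$\inf_{\omega\in U}\xi^T\omega=-(\bar q^TF)_X^*(\bar p)-(\bar q'^TG)^*_X(-\bar p).$$
Now (4) reads $\Theta(\bar p,\bar q,\bar q',\bar t)\ge v(P)$. All remaining assertions follow from Proposition 2(i). □

*Remark 1* For $J=\emptyset$ we have $Q=\{0\}$ and $K=K^*=\mathbb R^d_+$. Then $(RC)$ is automatic, $(CQ_J)$ is the condition of [13], and Theorem 4 is [13, Theorem 5]. The inclusion $(\bar q,\bar q')\in K^*$ becomes the nonnegativity of the multipliers obtained there.

### 4.3 The necessity of the recession condition

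We now assume that $X$ is closed, $H$ is continuous on $X$ and $C_0=\{0\}$. For such $X$ and $H$, the last assumption means that the level sets $\{x\in X:H(x)\in\omega-K\}$, $\omega\in\mathbb R^d$, are bounded [10, Theorems 8.4 and 8.7]. By continuity, the inequalities in Definition 3 now hold at every $x\in X$.

**Proposition 5** *Under these assumptions, suppose that $C(\Phi)$ is a subspace of dimension less than $\dim\Phi$ for some face $\Phi$ of $Q$. Then for every $x_0\in\operatorname{ri}X$ there is $v\in Q$ such that $H(x_0)+v$ has Euclidean distance at least $1$ from $H(X)+M$.*

*Proof* Choose $\Phi$ minimal with this property and put $V=C(\Phi)$. We claim that
$$V=\bigcup\{C(\Psi):\Psi\text{ is a face of }\Phi,\ \Psi\ne\Phi\}.\tag{5}$$
If $\dim\Phi=1$, both sides equal $\{0\}$.

Let $\dim\Phi\ge2$, and suppose that some $u\in V$ lies outside the union. In particular $u\ne0$. By minimality, Proposition 3 applies with $W=\mathbb R^n$ to the nonzero proper faces of $\Phi$. It gives a map $\sigma$ on the relative boundary of $\Delta_\Phi$, none of whose values is a nonnegative multiple of $u$. Fix $b_0\in\operatorname{ri}\Delta_\Phi$ and extend $\sigma$ by
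$$\sigma((1-\lambda)b+\lambda b_0)=(1-\lambda)\sigma(b)-\lambda u,$$
where $b$ runs over the relative boundary and $0\le\lambda\le1$. The extension is continuous and takes values in $V\setminus\{0\}$. Proposition 4 gives
$$H_J(x_0+V)\supseteq H_J(x_0)+\Phi.$$
This is impossible, since $\dim V<\dim\Phi$ and a locally Lipschitz map does not increase Hausdorff dimension. So (5) holds.

Next consider the closed convex set
$$Z=\{x\in X:h_i(x)\le h_i(x_0)+1\ \ \forall i\in S(\Phi)\}.$$
By Proposition 1(i), its recession cone is the subspace $V$. Hence $Z=Z_0+V$, where $Z_0=Z\cap V^\perp$ is compact. Let $c$ be a common upper bound on $Z_0$ for all $h_i$, $i\in S$. Choose $v\in\operatorname{ri}\Phi$ so large that
$$h_i(x_0)+a_i^Tv>c+1\qquad\forall i\notin S(\Phi).\tag{6}$$

Suppose that $\|H(x)+v_1-H(x_0)-v\|<1$ for some $x\in X$ and $v_1\in M$. For $i\in S(\Phi)$ we have $a_i^Tv=0$ and $a_i^Tv_1\ge0$, so $x\in Z$. Write $x=x_1+u$ with $x_1\in Z_0$ and $u\in V$. By (5), $u\in C(\Psi)$ for a proper face $\Psi$ of $\Phi$. Choose $i\in S(\Psi)\setminus S(\Phi)$. Then $h_i(x)\le h_i(x_1)\le c$.

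On the other hand, $a_i\in\mathbb R^J$ gives $a_i^Tv_1=0$. Hence $h_i(x)>h_i(x_0)+a_i^Tv-1>c$ by (6), a contradiction. □

**Theorem 5** *Let $X$ be nonempty, closed and convex, let $H$ be continuous and $K$-convex, and let $C_0=\{0\}$. The following statements are equivalent.*

*(a) For no face $\Phi$ of $Q$ is $C(\Phi)$ a subspace of dimension less than $\dim\Phi$.*

*(b) Condition $(RC)$ holds.*

*(c) For all admissible outer functions satisfying $(CQ_J)$,*
$$v(P)=\sup\{\Theta(p,q,q',t):\ p\in\mathbb R^n,\ (q,q')\in K^*,\ t\in\mathbb R^k_+\}.\tag{7}$$

*(d) Equality (7) holds for all polyhedral admissible outer functions with $k=1$ that satisfy $(CQ_J)$.*

*Proof* Taking $W=\mathbb R^n$ shows that (a) implies (b). Theorem 4 shows that (b) implies (c), and (c) clearly implies (d).

Suppose that (a) fails, and let $\omega=(\bar y,\bar z)=H(x_0)+v$ be given by Proposition 5. Put $\rho_j(s)=|s-\omega_j|$ for $j\in J$ and $\rho_j(s)=\max\{s-\omega_j,0\}$ for $j\notin J$. The functions
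$$f(y)=\sum_{j=1}^m\rho_j(y_j),\qquad g(z)=\sum_{j=1}^l\rho_{m+j}(z_j)-\frac12$$
are polyhedral and admissible. We have $g(\bar z)=-1/2$ and $\bar z-G(x_0)\in Q_G=\operatorname{cl}(\operatorname{ri}Q_G)$, so $(CQ_J)$ holds.

For $x\in X$, the sum $\sum_{j=1}^d\rho_j(H_j(x))$ is the $\ell_1$-distance from $\omega$ to $H(x)+M$, so it is at least $1$. Every $x\in\mathcal A$ therefore satisfies $f(F(x))\ge1/2$, and $v(P)\ge1/2$. By Proposition 2(ii), applied at $(\bar y,\bar z)$, the supremum in (7) is at most $0$. Thus (d) fails. □

*Remark 2* The problem just constructed may be infeasible, in which case the feasibility assertion of Theorem 4 fails as well. If $Q_G=\{0\}$, then $x_0$ is strictly feasible and $v(P)$ is finite.

The restriction to $K^*$ in (7) matters when $Q$ is larger than necessary. For instance, $F(x)=(x,-x)$ on $\mathbb R$ violates (a) for $Q_F=\mathbb R^2_+$, although $Q_F=\{0\}$ is also a valid choice. Section 5.2 describes a class in which the restriction has no effect.

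*Remark 3* Without the assumption $C_0=\{0\}$, no condition on the cones $C(\Phi)$ alone is equivalent to (c). Take $X=\mathbb R^2$, $G\equiv0$, $J=\{1,2\}$ and $Q_F=\mathbb R^2_+$. The maps
$$F^1(x)=(x_1^2+x_1-x_2,\ x_1^2-x_2),\qquad F^2(x)=(x_1^2-x_2,\ x_1^2-x_2)$$
have the same cones $C(\Phi)$. The first is onto $\mathbb R^2$, so (3) holds. Since the proof of Theorem 4 uses $(RC)$ only through (3), statement (c) holds for $F^1$. For $F^2$, take $f(y)=|y_1-y_2-1|$ and $g\equiv-1$. Then $v(P)=1$, whereas the supremum in (7) is at most $0$ by Proposition 2(ii).

## 5 Special cases

### 5.1 Inner functions with convex components

Let all $F_i$ and $G_j$ be convex, as in [13], and take $Q=\mathbb R^J_+$. Then $K=K^*=\mathbb R^d_+$, and the faces of $Q$ are the cones $\mathbb R^I_+$, $I\subseteq J$. The cone $C_I=C(\mathbb R^I_+)$ consists of the directions in $0^+(\operatorname{cl}X)$ along which every $H_j$ with $j\notin I$ is nonincreasing on $\operatorname{ri}X$. It does not depend on $J$.

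**Theorem 6** *In this setting $(RC)$ holds if and only if there is a convex cone $W$ with $W\cap C_\emptyset=\{0\}$ and*
$$\dim(W\cap C_I)\ge|I|\qquad\forall I\subseteq J.\tag{8}$$
*If $X$ is closed, $H$ is continuous and $C_\emptyset=\{0\}$, then the statements of Theorem 5 are equivalent to $\dim C_I\ge|I|$ for all $I\subseteq J$.*

*Proof* A cone with these properties clearly satisfies $(RC)$. Conversely, let $W$ be as in $(RC)$, let $\emptyset\neq I\subseteq J$ and fix $x\in\operatorname{ri}X$. Propositions 3 and 4, applied with $I$ as the set of free indices, give
$$H_I(x+(W\cap C_I))\supseteq H_I(x)+\mathbb R^I_+.$$
Since $H_I$ is locally Lipschitz on $\operatorname{ri}X$, inequality (8) follows for the same $W$. The last assertion is the case $W=\mathbb R^n$. □

*Example 1* Let $n\ge2$ and let $F,G:\mathbb R^n\to\mathbb R$ be convex. Suppose that each has a nonzero direction of recession, but that they have none in common. Then (8) holds with $J=\{1,2\}$ and $W=\mathbb R^n$, so Theorem 4 applies to all convex outer functions satisfying $(CQ_J)$.

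In particular, for every convex $f:\mathbb R\to\mathbb R$ and every $\beta>\inf G$, its conclusion holds for
$$\inf\{f(F(x)):G(x)=\beta\}.$$
Here $g(z)=(z-\beta,\beta-z)^T$, and in $(CQ_J)$ we take $v'=\beta-G(x')>0$.

Such problems can have local minimizers that are not global. Take $F(x)=x_1+x_2^2$, $G(x)=x_1^4+x_2$, $\beta=1$ and $f(y)=y$. On the feasible curve the objective is $x_1+(1-x_1^4)^2$. Its value at $x_1=1$ is smaller than at $1/2$ and at $2$, so it has a local minimum in $(1/2,2)$. This minimum is positive, while the value at $x_1=-1$ is $-1$.

*Example 2* Let $X=\{(x,s)\in\mathbb R^d\times\mathbb R:\sum_ix_i=0\}$ and
$$H_j(x,s)=\phi_j(x_j-x_1,\dots,x_j-x_d,s),\qquad j=1,\dots,d,$$
where each $\phi_j:\mathbb R^{d+1}\to\mathbb R$ is convex and nondecreasing in its first $d$ arguments. This is the sign pattern familiar from the theory of M-functions [9]. Assume that $\max_jH_j$ has bounded level sets on $X$.

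For a proper subset $I$ of $\{1,\dots,d\}$, the cone $C_I$ contains the linearly independent vectors $(e_j-\frac1d\sum_ie_i,\,0)$, $j\in I$. For the full index set, $C_I=X$ has dimension $d$. Hence all indices may be taken free. If the variable $s$ is removed, the inequality for the full index set is the only one that fails, and by Theorem 5 equality (7) is then violated for some polyhedral outer functions.

### 5.2 Quadratic inner functions

Let $X=\mathbb R^n$ and $F(x)=A(x)+Bx+c$, where $A(x)=(x^TA_1x,\dots,x^TA_mx)^T$ with symmetric matrices $A_j$, $B\in\mathbb R^{m\times n}$ and $c\in\mathbb R^m$. The components need not be convex. Assume that some linear combination of the $A_j$ is positive definite.

The convex cone $Q$ generated by $A(\mathbb R^n)$ is then closed and pointed, because $A$ maps the unit sphere onto a compact subset of an open half-space with the origin on its boundary. It is polyhedral if, for example, $m=2$ or the $A_j$ are simultaneously diagonalizable by congruence.

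**Theorem 7** *Suppose that some linear combination of the $A_j$ is positive definite and that $Q$ is polyhedral. The following statements are equivalent.*

*(a) For no face $\Phi$ of $Q$ is $\{u\in\mathbb R^n:A(u)\in\Phi,\ Bu\in\Phi-Q\}$ a subspace of dimension less than $\dim\Phi$.*

*(b) The range $F(\mathbb R^n)$ is convex.*

*(c) For every convex $f:\mathbb R^m\to\mathbb R$,*
$$\inf_{x\in\mathbb R^n}f(F(x))=\sup_{q\in\mathbb R^m}\{-f^*(q)-(q^TF)^*(0)\}.$$

*Proof* Theorem 3 and Proposition 5 do not use the splitting $H=(F,G)$. We apply them to $H=F$ with all indices free, so that $K=Q$ and $M=\{0\}$. The difference in Definition 1 equals $\lambda(1-\lambda)A(x-x')$, so $F$ is $Q$-convex.

The convex quadratic function $h_i=a_i^TF$ is nonincreasing along $u$ exactly when $a_i^TA(u)=0$ and $a_i^TBu\le0$. By (1), the set in (a) is therefore $C(\Phi)$. The definiteness assumption gives $C_0=\{0\}$.

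If (a) holds, Theorem 3 gives $F(\mathbb R^n)=F(\mathbb R^n)+Q$, which is convex. If (b) holds, (c) follows from Theorem 2 applied to $f$ and the indicator function of $F(\mathbb R^n)$.

Finally, suppose that (a) fails. Take $\omega=F(x_0)+v$ from Proposition 5 and put $f(y)=\|y-\omega\|$. The infimum in (c) is at least $1$. If $(q^TF)^*(0)$ is finite, then $\sum_jq_jA_j$ is positive semidefinite, that is, $q\in Q^*$. Hence
$$-f^*(q)-(q^TF)^*(0)\le f(\omega)-q^T\omega+q^TF(x_0)=-q^Tv\le0,$$
and (c) fails. □

*Remark 4* For $m=2$ and $n\ge2$, condition (a) always holds. If $Q$ is a ray, then $C(Q)=\{u:Bu\in\operatorname{span}Q\}$ has dimension at least $n-1$. If $Q$ is a sector, then $C(Q)=\mathbb R^n$. Each extreme ray $\Phi$ of the sector contains some $A(u)$ with $u\ne0$, and the half-plane $\Phi-Q$ contains $Bu$ or $-Bu$, so $C(\Phi)\ne\{0\}$. This recovers Polyak's convexity theorem [8], including its restriction on $n$. Example 1 is a counterpart of that theorem for nonquadratic functions.

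*Example 3* Let $m=n$ and $F_j(x)=x_j^2+(Bx)_j$. Then $Q=\mathbb R^n_+$ and
$$C_{\{j\}}=\{\tau e_j:\tau\in\mathbb R,\ \tau B_{ij}\le0\ \ \forall i\ne j\}.$$
If one of these cones is $\{0\}$, condition (a) fails. Otherwise $\dim C_I\ge|I|$ for all $I$. Thus $F(\mathbb R^n)$ is convex if and only if no column of $B$ has both a positive and a negative off-diagonal entry.

*Remark 5* Let $F$ and $G$ both be quadratic maps as in Theorem 7, with associated cones $Q_F$ and $Q_G$, and let all indices be free. If $\Theta(p,q,q',t)$ is finite, then $q^TF$ and $q'^TG$ have affine minorants, which forces $(q,q')\in K^*$. The supremum in (7) is then $v(D_{FL})$ itself. For this class, condition (a) of Theorem 5 is therefore necessary and sufficient for the primal problem to be feasible and to have the same value as the three unrestricted duals of [13], for all convex outer functions satisfying $(CQ_J)$.
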